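\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\p}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\DMS}{\ensuremath{\mathtt{DMS}}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}

\begin{document}
\pagestyle{plain}

\title{Signed Stratification: When the Skeleton of a Disjunctive Program Guarantees Answer Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dynamic Magic Sets (\DMS) are correct for super-consistent programs, those
that have an answer set whatever facts are added. For normal programs, it is
known that the structure of a program guarantees this property exactly when
there is no odd cycle. For disjunctive programs, we show that odd-cycle-freeness
is not sufficient, contrary to published statements, and not necessary either.

In this paper, the exact condition is determined for function-free disjunctive
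programs with negation and without constraints. The skeleton of a program is
what remains when arguments and extensional literals are erased. We prove that
all programs with a given skeleton are super-consistent if and only if the
skeleton has a \emph{signed stratification}, an assignment of levels and signs
to predicates that can be checked rule by rule. A companion theorem covers the
case in which only extensional facts are added. Both conditions are NP-complete
to recognize, even for odd-cycle-free programs. Finally, for each fixed
skeleton, consistency of the ground programs built from its rule shapes and
facts is either trivial or NP-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Answer Set Programming (ASP), a program may have no answer set. This is an
obstacle to query optimization: rules that look irrelevant to a query can still
eliminate answer sets, and so change the answer. Alviano and Faber \cite{af}
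call a program \emph{super-consistent} if it has an answer set after the
addition of any facts. They prove that Dynamic Magic Sets (\DMS) preserve brave
and cautious answers over such programs.

Testing super-consistency is $\Pi^P_3$-complete already for propositional
programs \cite{afw}, so an optimizer needs conditions that can be read from the
structure of the rules. For normal programs the situation is well understood.
If no dependency cycle has an odd number of negations, an answer set exists
\cite{dung,fages,py}. Papadimitriou and Yannakakis \cite{py} proved that no
weaker structural condition works: a program with an odd cycle can be made
inconsistent by changing the arguments of its atoms and choosing a database.

For disjunctive programs, stratification \cite{prz} and signings
\cite{turner,km} are known to be sufficient. It is stated in \cite{af,afw} that
odd-cycle-freeness is sufficient too, but this is false
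(Example~\ref{ex:counter}). To our knowledge, no exact condition was known. We
give one for function-free programs without constraints. We take the structure
of a program to be its \emph{skeleton}, obtained by erasing arguments and
extensional literals. Our results are the following.

\begin{itemize}
\item All programs with a given skeleton are super-consistent if and only if
the skeleton has a \emph{signed stratification} (Theorem~\ref{th:main}). This
is the disjunctive counterpart of the theorem of Papadimitriou and Yannakakis.
The condition admits some programs in which every simple cycle is odd.

\item We also characterize the skeletons that guarantee consistency when facts
are added only for extensional predicates (Theorem~\ref{th:edb}).

\item Signed stratification is the weakest condition on skeletons that makes
\DMS{} correct for all queries and all added facts (Corollary~\ref{cor:dms}).
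We also repair the odd-cycle test, keeping it linear-time
(Corollary~\ref{cor:graph}).

\item Both characterizations are NP-complete to test (Theorem~\ref{th:np}). If
a skeleton has no signed stratification, then consistency is NP-hard for the
ground programs built from its rule shapes and facts (Theorem~\ref{th:dich}).
\end{itemize}

The main difficulty is necessity. For a normal program, an odd cycle is itself
the required counterexample. With disjunction there is no such short,
efficiently checkable obstruction unless $\mathrm{NP}=\mathrm{coNP}$. We
instead extend the skeleton by normal rules for as long as consistency remains
guaranteed. A product construction on inconsistent programs shows that a
maximal extension has so many rules that levels and signs can be read from it.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and defines skeletons.
Section~\ref{sec:signed} introduces signed stratifications and proves the two
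characterizations. Section~\ref{sec:magic} applies them to \DMS, and
Section~\ref{sec:complexity} contains the complexity results.
Section~\ref{sec:conclusion} concludes and discusses related work.

\section{Preliminaries}\label{sec:prelim}

We first recall the notions of ASP that we need, and then make precise what it
means for structure to guarantee consistency.

\subsection{ASP Syntax and Semantics}

Terms are variables or constants. A \emph{rule} has the form
\[
a_1\vee\dots\vee a_k\leftarrow b_1,\dots,b_m,\ \naf c_1,\dots,\naf c_n
\qquad(k\ge1,\ m,n\ge0),
\]
where the atoms $a_i$, $b_i$ and $c_i$ form its \emph{head}, \emph{positive
body} and \emph{negative body}. It is \emph{normal} if $k=1$, and a \emph{fact}
if it is also ground and has an empty body. For a set $U$, $\naf U$ stands for
the literals $\naf u$ with $u\in U$. A \emph{program} is a finite set of rules.
A predicate is \emph{extensional} (EDB) if it occurs in no head other than
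those of facts, and \emph{intensional} (IDB) otherwise.

Each head predicate of a rule \emph{depends} positively on the predicates of
the positive body and negatively on those of the negative body. A program is
\emph{odd-cycle-free} if every cycle of dependencies has an even number of
negative ones, and \emph{stratified} if no cycle has a negative one.

Let $G$ be a ground program and $M$ a set of ground atoms. The \emph{reduct}
$G^M$ consists of the rules whose negative body is disjoint from $M$, with
their negative bodies removed. The set $M$ is an \emph{answer set} of $G$ if it
is a minimal model of $G^M$. A program with variables has the answer sets of
its ground instantiation. A program is \emph{consistent} if it has an answer
set. An atom is a \emph{brave} (\emph{cautious}) consequence if it belongs to
some (every) answer set.

A ground rule \emph{supports} $a$ in $M$ if its body is true in $M$ and $a$ is
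its only head atom in $M$. By minimality, every atom of an answer set is
supported by some rule. We also use \emph{splitting} \cite{lt}: if $G_1$ and
$G_2$ are ground and no head atom of $G_2$ occurs in $G_1$, then the answer
sets of $G_1\cup G_2$ are those of the programs $G_2\cup M$, where $M$ ranges
over the answer sets of $G_1$, read as facts.

\subsection{Structurally Super-Consistent Programs}

A program $\p$ is \emph{super-consistent} \cite{af} if $\p\cup\F$ is consistent
for every finite set $\F$ of facts. The absence of odd cycles does not ensure
this.

\begin{example}\label{ex:counter}
The only simple cycle of the following program has four negative dependencies:
\[
a\vee b.\quad x\vee y.\quad x\leftarrow\naf a.\quad a\leftarrow\naf y.\quad
y\leftarrow\naf b.\quad b\leftarrow\naf x.
\]
Suppose that it has an answer set. If $a$ and $b$ were both true, their normal
rules would support them, so $x$ and $y$ would both be false. Thus exactly one
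of $a,b$ is true, and likewise exactly one of $x,y$. If $a$ is false, then $x$
is true, $y$ is false, and $a$ is true. If $b$ is false, then $y$ is true, $x$
is false, and $b$ is true. Hence the program is inconsistent.

Now replace the first rule by $a\vee b\leftarrow s$ and add $s\vee t$. The new
program is odd-cycle-free and has the answer set $\{t,x,y\}$, but no answer set
contains $s$. For the query $s$, the only rule that \DMS{} finds relevant is
$s\vee t$. So $s$ is wrongly reported as a brave consequence. \hfill$\Box$
\end{example}

A \emph{shape} over a set $V$ of predicates is a rule whose atoms are bare
predicates from $V$. A predicate may have several \emph{occurrences} in a
shape, and these are counted separately.

\begin{definition}[Skeleton]
The \emph{skeleton} of $\p$ is the multiset of shapes obtained from the rules
with IDB heads by erasing all EDB literals and all arguments. The program $\p$
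is \emph{structurally super-consistent} if every program with the same skeleton
is super-consistent. It is \emph{structurally EDB-consistent} if every program
with the same skeleton remains consistent after adding any finite set of facts
over its EDB predicates.
\end{definition}

These notions follow uniform and nonuniform structural totality in \cite{py},
except that our skeletons also forget EDB literals. Arities are not recorded.

It is convenient to work with ground programs. A ground rule \emph{fits} a
shape $s$ if its head and positive body arise from those of $s$ by giving
arguments to each occurrence, and the predicate of each atom in its negative
body is negated in $s$. Two occurrences may become the same atom, and a negated
predicate may contribute any number of atoms, including none. For a set
$\Theta$ of shapes, a \emph{$\Theta$-program} is a ground program whose rules
fit shapes in $\Theta$. We call $\Theta$ \emph{total} if all $\Theta$-programs
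are consistent. Let $\Phi_V$ be the set of fact shapes ``$p.$'' with $p\in V$.

\begin{lemma}\label{lem:ground}
Let $\p$ have skeleton $\Sigma$ and IDB predicates $V$. Then $\p$ is
structurally EDB-consistent if and only if $\Sigma$ is total, and structurally
super-consistent if and only if $\Sigma\cup\Phi_V$ is total.
\end{lemma}
\begin{proof}
Take a program with skeleton $\Sigma$, add facts, instantiate, and evaluate the
literals whose predicates are outside $V$. The result is a
$(\Sigma\cup\Phi_V)$-program, and a $\Sigma$-program if only EDB facts were
added. This proves both ``if'' directions.

Conversely, let $G$ be an inconsistent $\Theta$-program, where $\Theta$ is
$\Sigma$ or $\Sigma\cup\Phi_V$. A \emph{block} of a rule is the set of all its
negative body atoms with a given predicate. We first eliminate the blocks $U$
with $|U|\ge2$. Take a new atom $w$ with the predicate of $U$, and replace
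$\naf U$ by $\naf w$ in all rules having the block $U$. Then, for each rule $r$
whose head $H$ meets $U$, add a rule $r'$ with the same body and the head
$(H\setminus U)\cup\{w\}$. This gives a $\Theta$-program $G'$ with fewer
distinct blocks of size at least two.

Suppose that $M'$ is an answer set of $G'$, and let $M=M'\setminus\{w\}$. If
$w\in M'$, then some $r'$ supports $w$, and $r$ implies $M\cap U\ne\emptyset$.
If $u\in M\cap U$, then some $r$ supports $u$, and $r'$ implies $w\in M'$. So
the replacement of $\naf U$ does not affect the reduct, and $M$ is a model of
$G^M$. As $G$ is inconsistent, $G^M$ has a model $N\subsetneq M$. Then
$N\cup(M'\cap\{w\})$ is a model of $G'^{M'}$. Indeed, if $w\in M'$, it contains
a head atom of every $r'$. Otherwise it avoids $U$, and satisfies the reduct of
$r'$ because it satisfies that of $r$. This contradicts the minimality of $M'$,
so $G'$ is inconsistent.

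We may therefore assume that all blocks of $G$ have at most one atom. Define a
program $\p_\Sigma$ with skeleton $\Sigma$ as follows. All predicates of $V$ are
unary. In each shape $s$, give every occurrence its own variable, and add a
positive body atom $e_s(\bar X)$ that lists these variables, where $e_s$ is a
new EDB predicate. Name the atoms of $G$ by distinct constants. Each rule of
$G$ that fits $s$ is then produced by one fact for $e_s$, with unused negative
occurrences sent to atoms that occur in no head. Add these facts and, if
$\Theta=\Sigma\cup\Phi_V$, the facts of $G$. This makes $\p_\Sigma$
inconsistent. \hfill$\Box$
\end{proof}

\section{Signed Stratification}\label{sec:signed}

In this section we define our condition, and then prove that it is sound and
complete for structural super-consistency.

\subsection{Levels and Signs}

Suppose that each predicate has a \emph{level} in $\mathbb N$ and a nonempty
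set of \emph{signs} from $\{+,-\}$. The level of a shape is the largest level
of its predicates, and the occurrences of that level are its \emph{leading}
occurrences. A leading occurrence of $p$ in the head or positive body
\emph{carries} the signs of $p$. A leading occurrence in the negative body
carries the opposites of the signs of $p$. Other occurrences carry no sign.

\begin{definition}[Signed stratification]\label{def:ss}
An assignment of levels and signs is a \emph{signed stratification} of $\Sigma$
if every shape of $\Sigma$ satisfies the following conditions.
\begin{description}
\item[(S1)] No negative body occurrence carries both signs, and there are no
two distinct body occurrences of which one carries $+$ and the other carries $-$.
\item[(S2)] If a body occurrence carries $+$, then at least one head occurrence
carries $+$.
\item[(S3)] If a body occurrence carries $-$, then exactly one head occurrence
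carries $-$.
\item[(S4)] At least one head occurrence carries $+$, or exactly one carries $-$.
\end{description}
\end{definition}

\begin{example}
The genealogy program of \cite{af} has the skeleton
\[
\mathit{fath}\leftarrow\naf\mathit{brot}.\quad
\mathit{brot}\leftarrow\naf\mathit{fath}.\quad
\mathit{anc}\leftarrow\mathit{fath}.\quad
\mathit{anc}\leftarrow\mathit{fath},\mathit{anc}.
\]
One level suffices, with sign $-$ for $\mathit{brot}$ and $+$ for the other
predicates. The same assignment allows the shape
$\mathit{fath}\vee\mathit{fath}$, for a rule saying that one of two people is
the father. If $\mathit{brot}\vee\mathit{brot}$ is added as well, there is no
signed stratification, and the program of Example~\ref{ex:counter} fits the
skeleton after renaming its atoms. \hfill$\Box$
\end{example}

\begin{example}\label{ex:odd}
Every simple cycle of the following skeleton is odd:
\[
q\vee r\leftarrow p.\qquad p\leftarrow\naf q.\qquad p\leftarrow\naf r.
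\]
It has a signed stratification with one level, in which $q$ has sign $+$, $r$
has sign $-$, and $p$ has both signs. \hfill$\Box$
\end{example}

\subsection{Soundness}

An answer set is built level by level. Within a level, the set of true atoms
that have only the sign $+$ shrinks, while the atoms that must be derived with
the sign $-$ accumulate.

\begin{lemma}\label{lem:sound}
If a set $\Sigma$ of shapes over $V$ has a signed stratification, then
$\Sigma\cup\Phi_V$ is total.
\end{lemma}
\begin{proof}
Fact shapes always satisfy (S1)--(S4). Given a $(\Sigma\cup\Phi_V)$-program,
assign to each rule a shape that it fits, and the level of that shape. Suppose
that $I$ is an answer set of the rules of level below $\ell$. Among the rules
of level $\ell$, discard those with a head atom or negative body atom in $I$,
and those with a positive body atom of lower level outside $I$. Erase all atoms
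of lower level from the others, and call the result $G$.

If $M$ is an answer set of $G$, then $I\cup M$ is an answer set of the rules of
level at most $\ell$. It is clearly a model. A subset that satisfies the reduct
contains $I$ by the minimality of $I$, and then contains $M$ by the minimality
of $M$. So it suffices to show that $G$ is consistent.

Partition the atoms of $G$ into $A^+$, $A^-$ and $A^\pm$, according to whether
their predicate has only the sign $+$, only the sign $-$, or both. By
(S1)--(S4), each rule of $G$ can be given one of three types.
\begin{itemize}
\item Type $+$: the positive body lies in $A^+$, the negative body lies in
$A^-$, and the head meets $A^+\cup A^\pm$.
\item Type $-$: the positive body lies in $A^-$, the negative body lies in
$A^+$, and the head has exactly one atom outside $A^+$.
\item Type $\pm$: the body is a single positive literal from $A^\pm$, and the
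head meets $A^+\cup A^\pm$ and has exactly one atom outside $A^+$.
\end{itemize}

For $X\subseteq A^+$, let $\gamma(X)$ be the least set
$Y\subseteq A^-\cup A^\pm$ with the following property: if a rule of type $-$
or $\pm$ has its positive body in $Y$, and has no atom of $X$ in its head or
negative body, then its head atom outside $A^+$ is in $Y$. Note that
$X'\subseteq X$ implies $\gamma(X')\supseteq\gamma(X)$.

Call a set $M$ \emph{regular} if $M\cap A^-\subseteq\gamma(X)\subseteq M$,
where $X=M\cap A^+$. A regular set satisfies all rules of type $-$. Hence
$A^+\cup A^\pm\cup\gamma(A^+)$ is a regular model of $G$.

Let $M$ be a regular model that is not an answer set, and let $N\subsetneq M$
be a model of $G^M$. Put $X=M\cap A^+$, $X'=N\cap A^+$ and
\[
M'=N\cup\gamma(X').
\]
Since $M\cap A^-\subseteq\gamma(X)\subseteq\gamma(X')$, the set $M'$ is regular
and contains $M\cap A^-$. It is also a model. If the body of a rule of type $+$
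is true in $M'$, then its positive body lies in $N$ and its negative body
avoids $M$, so its head meets $N$. If the body atom of a rule of type $\pm$ is
in $N$, then its head meets $N$. If that atom is in $\gamma(X')$, then its head
meets $X'\cup\gamma(X')$.

Finally, $\gamma(X)\subseteq N$, because the rules that generate $\gamma(X)$
survive in $G^M$ and their head atoms in $A^+$ are false in $N$. So either
$X'\subsetneq X$, or $X'=X$ and $M'=N\subsetneq M$. Passing from $M$ to $M'$
thus decreases $(|M\cap A^+|,|M|)$ lexicographically, and repeating this step
leads to an answer set. \hfill$\Box$
\end{proof}

\subsection{Completeness}

A \emph{wire} is a shape $h\leftarrow\naf B$, where $B$ is a possibly empty set
of predicates. Our main tool shows that at least one wire from a given list can
be added to a total set. It applies whenever the set can express that one of
several ground rules holds, without giving support that these rules would not
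give.

\begin{definition}[Selector]
Let $r_i=(a_i\leftarrow\naf U_i)$, for $1\le i\le k$, be ground rules no two of
which share an atom. Let $K$ be a $\Theta$-program in which the atoms of these
rules occur only in negative bodies, except that $a_1,\dots,a_k$ may also occur
in heads. Call the other atoms of $K$ \emph{private}. Then $K$ is a
\emph{$\Theta$-selector} for $(r_1,\dots,r_k)$ if the following hold for every
answer set $M$ of every ground program that contains $K$ and has no private
atom outside $K$:
\begin{description}
\item[(i)] $M$ satisfies some $r_i$;
\item[(ii)] for each $i$, if a rule of $K$ supports $a_i$ in $M$, then
$U_i\cap M=\emptyset$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:select}
Let $\Theta$ be total, and let $s_1,\dots,s_k$ be wires, $k\ge1$. Suppose that
every tuple $(r_1,\dots,r_k)$ of ground rules without shared atoms, with $r_i$
fitting $s_i$, has a $\Theta$-selector. Then $\Theta\cup\{s_i\}$ is total for
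some $i$.
\end{lemma}
\begin{proof}
Otherwise, choose inconsistent $(\Theta\cup\{s_i\})$-programs $G_i$ on pairwise
disjoint sets of atoms. Let $E_i$ be the nonempty set of rules of $G_i$ that
fit no shape of $\Theta$. Let $G$ consist of all the sets $G_i\setminus E_i$,
together with one selector for each tuple in $E_1\times\dots\times E_k$, each
with new private atoms. This is a $\Theta$-program, so it has an answer set $M$.

If $M$ violated a rule in every $E_i$, the selector for these rules would
violate (i). So $M$ satisfies all of $E_i$ for some $i$, and its restriction
$M_i$ to the atoms of $G_i$ is a model of $G_i$. As $G_i$ is inconsistent,
$G_i^{M_i}$ has a model $N_i\subsetneq M_i$. Put $N=(M\setminus M_i)\cup N_i$.

The set $N$ satisfies the reduct of every $G_j\setminus E_j$. Suppose that it
violates the reduct of a rule in the selector for $(r_1,\dots,r_k)$. The body
of this rule is true in $M$, and its head meets $M$ only inside
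$M_i\setminus N_i$. The only atom of $G_i$ that can occur in this head is
$a_i$, so the rule supports $a_i$ in $M$, and $a_i\notin N_i$. By (ii), however,
$r_i$ contributes the fact $a_i$ to $G_i^{M_i}$, which is impossible. Hence
$N\subsetneq M$ is a model of $G^M$, a contradiction. \hfill$\Box$
\end{proof}

We shall find a signed stratification starting from its highest level. A
\emph{top} of $\Sigma$ is a pair $(T^+,T^-)$ of subsets of $V$, not both empty,
with the following property. If the predicates in $T^+\cup T^-$ are put on one
level above all others, and those in $T^\sigma$ receive the sign $\sigma$, then
every shape that mentions one of them satisfies (S1)--(S4).

\medskip\noindent\textbf{Assumption.}
Until the end of Lemma~\ref{lem:gadget}, $\Sigma$ is a finite set of shapes
over a finite set $V\neq\emptyset$, the set $\Sigma\cup\Phi_V$ is total, and
$\Sigma$ has no top. We derive a contradiction in three steps.

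\medskip\noindent\textbf{(1) Saturation.}
Choose a maximal set $W\supseteq\Phi_V$ of wires over $V$ such that
$\Theta=\Sigma\cup W$ is total. Whenever Lemma~\ref{lem:select} applies to
$\Theta$, one of its wires $s_i$ is in $W$. Define
\[
R(B)=\{h\mid(h\leftarrow\naf B)\in W\},\qquad R(c)=R(\{c\}).
\]

\begin{lemma}\label{lem:wires}
The following hold.
\begin{description}
\item[(a)] $R(\emptyset)=V$, and $B'\subseteq B$ implies $R(B)\subseteq R(B')$.
\item[(b)] Let $p_1,\dots,p_m$ be the positive body occurrences of
$s\in\Sigma$, with $p_j\in R(B_j)$. Let $B_0$ be a set of predicates negated in
$s$. Then $s$ has a head predicate in $R(B_0\cup\dots\cup B_m)$.
\item[(c)] Let $h\in R(c)$. If each $b\in B$ has some $q_b\in R(b)$ with
$c\in R(q_b)$, then $h\in R(B)$.
\item[(d)] $p\notin R(p)$ for every $p$.
\end{description}
\end{lemma}
\begin{proof}
For (a), use $\Phi_V\subseteq W$ and the fact that a rule fitting
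$h\leftarrow\naf B'$ also fits $h\leftarrow\naf B$. Part (d) holds because
$a\leftarrow\naf a$ is inconsistent. Below, $U|B$ denotes the set of atoms in
$U$ whose predicate is in $B$.

For (b), let $B=B_0\cup\dots\cup B_m$, and take the wires $h_i\leftarrow\naf B$
for the head occurrences $h_1,\dots,h_k$ of $s$. Given rules
$a_i\leftarrow\naf U_i$ that fit them, put $U=\bigcup_iU_i$. With private atoms
$z_j$ of predicate $p_j$, take the rules
\[
z_j\leftarrow\naf(U|B_j)\quad(1\le j\le m),\qquad
a_1\vee\dots\vee a_k\leftarrow z_1,\dots,z_m,\ \naf(U|B_0).
\]
In an answer set $M$, the last body is true exactly if $U\cap M=\emptyset$.
This gives (i) and (ii), so Lemma~\ref{lem:select} applies.

For (c), take the single wire $h\leftarrow\naf B$. A selector for
$a\leftarrow\naf U$ is
\[
a\leftarrow\naf z,\qquad z\leftarrow\naf z_b,\qquad
z_b\leftarrow\naf(U|\{b\})\qquad(b\in B),
\]
where $z$ has predicate $c$ and $z_b$ has predicate $q_b$. Indeed, $z$ is false
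in an answer set $M$ exactly if $U\cap M=\emptyset$. \hfill$\Box$
\end{proof}

Call $p$ \emph{readable} if $R(p)\ne\emptyset$. Call $X\subseteq V$
\emph{closed} if every shape of $\Sigma$ with a positive body predicate in $X$
has a head predicate in $X$. In (b) we can always take $B_j=\emptyset$. It
follows that every predicate negated in $\Sigma$ is readable, and that every
$R(B)$ is closed.

\medskip\noindent\textbf{(2) Signing.}
Every nonempty closed set $X$ contains a readable predicate, since otherwise
$(X,\emptyset)$ would be a top. Consider the digraph on the readable predicates
with an edge $c\to h$ whenever $h\in R(c)$. As $V$ and all the sets $R(c)$ are
closed, this digraph is nonempty and each vertex has a successor. Let $C$ be a
strongly connected component that no edge leaves. It contains an edge.

By (c), a walk of length three can be replaced by an edge, and so can any walk
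of odd length. By (d), there is no closed walk of odd length. Hence $C$ splits
into nonempty parts $C^+$ and $C^-$, with no edge inside a part and with all
edges between the parts in both directions. For $\sigma\in\{+,-\}$ define
\[
F^\sigma=R(C^{-\sigma}).
\]
By (a) and (c), $F^\sigma=R(c)$ for every $c\in C^{-\sigma}$. The set
$F^\sigma$ is closed, and its readable members are exactly those of $C^\sigma$.

A body occurrence is a \emph{$\sigma$-occurrence} if it is positive with
predicate in $F^\sigma$, or negative with predicate in $C^{-\sigma}$. The
shapes of $\Sigma$ have two properties.
\begin{description}
\item[(F1)] A shape with a $\sigma$-occurrence has a head predicate in $F^\sigma$.
\item[(F2)] No shape has a $(+)$-occurrence and a distinct $(-)$-occurrence.
\end{description}
Property (F1) is an instance of (b). If (F2) failed, then by (b) some
$R(\{c,c'\})$ with $c\in C^+$ and $c'\in C^-$ would be nonempty. This closed
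set lies in $F^+\cap F^-$, which has no readable member, a contradiction.

Let $L^\sigma$ be the union of all sets $X\subseteq V$ such that:
\begin{description}
\item[(L1)] the readable members of $X$ are in $C^\sigma$;
\item[(L2)] if a positive body occurrence in a shape of $\Sigma$ has its
predicate in $X$, then the shape has a head predicate in $X$, and none of its
other body occurrences is a $(-\sigma)$-occurrence.
\end{description}
The set $L^\sigma$ itself satisfies (L1) and (L2). By (F1) and (F2), it
contains $F^\sigma$.

\begin{lemma}\label{lem:critical}
For each sign $\sigma$, some shape of $\Sigma$ has at least two head
occurrences in $F^\sigma$ and, in addition, has a $\sigma$-occurrence or has no
head predicate in $L^{-\sigma}$.
\end{lemma}
\begin{proof}
Suppose not. We show that $(T^+,T^-)=(L^{-\sigma},F^\sigma)$ is a top. Negated
predicates are readable. So the body occurrences carrying $-$ are exactly the
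$\sigma$-occurrences. Those carrying $+$ are the positive occurrences from
$L^{-\sigma}$ and the negative $(-\sigma)$-occurrences.

Condition (S1) follows from $C^+\cap C^-=\emptyset$, (L2) and (F2). Condition
(S2) follows from (L2), (F1) and $F^{-\sigma}\subseteq L^{-\sigma}$. For (S3),
there is a head occurrence in $F^\sigma$ by (F1), and our supposition excludes
a second one. In particular, a shape that mentions $T^+\cup T^-$ has a head
predicate in this set. If it has none in $L^{-\sigma}$, our supposition leaves
exactly one head occurrence in $F^\sigma$. This is (S4). \hfill$\Box$
\end{proof}

\noindent\textbf{(3) Diagonalization.}
The two shapes given by Lemma~\ref{lem:critical} will play the roles of
$a\vee b$ and $x\vee y$ in Example~\ref{ex:counter}. Their head predicates need
not be readable, so we first connect them to readable ones.

Consider a rooted tree whose nodes are labeled with shapes of $\Sigma$, and fix
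a sign $\sigma$. A head occurrence is \emph{inner} if its predicate is in
$F^\sigma$, and \emph{terminal} if its predicate is in $C^\sigma$. Each node has
one child for each of its non-terminal inner occurrences. The child for an
occurrence of $p$ has a designated positive body occurrence of $p$, its
\emph{entry}. A node is \emph{guarded} if it has a $\sigma$-occurrence that is
not its entry, and \emph{covered} if it or one of its ancestors is guarded. The
tree is a \emph{$\sigma$-tree} if it is finite, its root has at least two inner
occurrences, and no uncovered node has a head predicate in $F^{-\sigma}$. Since
$F^\sigma$ is closed, every node of a $\sigma$-tree has an inner occurrence.

\begin{lemma}\label{lem:tree}
For each sign $\sigma$, there is a $\sigma$-tree.
\end{lemma}
\begin{proof}
We use two deletion processes. The first starts from the set of unreadable
predicates. It repeatedly deletes a predicate $p$ that occurs in the positive
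body of a shape $\alpha(p)$ with no head predicate in the current set. What
remains is closed, and therefore empty. So $\alpha(p)$ is defined for all
unreadable $p$, and its unreadable head predicates were deleted before $p$.

The second starts from the unreadable predicates together with $C^{-\sigma}$.
It repeatedly deletes a predicate $p$ with a positive body occurrence, in a
shape $\beta(p)$, at which the current set violates (L2) for the sign
$-\sigma$. No member of $L^{-\sigma}$ is ever deleted, and what remains
satisfies (L1) and (L2), so it equals $L^{-\sigma}$. Thus $\beta(p)$ is defined
for each unreadable $p\notin L^{-\sigma}$. Either another body occurrence of
$\beta(p)$ is a $\sigma$-occurrence, or all its head predicates lie outside
$L^{-\sigma}$ and the unreadable ones were deleted before $p$.

Label the root with the shape from Lemma~\ref{lem:critical}. Label the child
for an occurrence of $p$ with $\alpha(p)$ if the parent is covered, and with
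$\beta(p)$ otherwise. Its entry is the occurrence that caused the deletion. By
induction, an uncovered node has no head predicate in
$L^{-\sigma}\supseteq F^{-\sigma}$, so the construction is well defined. Along
a branch, the entry predicates descend in the order of the second process until
a covered node is reached, and then in the order of the first. Hence the tree
is finite. \hfill$\Box$
\end{proof}

The head occurrences that are not inner offer a way to escape the contradiction
of Example~\ref{ex:counter}. We arrange that every such escape acts as a wire
missing from $W$.

\begin{lemma}\label{lem:gadget}
The wires $h\leftarrow\naf C^{-\tau}$, for all $\tau\in\{+,-\}$ and
$h\in V\setminus F^\tau$, satisfy the hypothesis of Lemma~\ref{lem:select} for
$\Theta$.
\end{lemma}
\begin{proof}
The list is nonempty, because $C^{-\tau}\cap F^\tau=\emptyset$. Let rules
$a_{h,\tau}\leftarrow\naf U_{h,\tau}$ without shared atoms fit these wires. Put
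$U^\tau=\bigcup_hU_{h,\tau}$, and fix $c^\tau\in C^\tau$. The selector has three
parts, and all atoms introduced in them are private.

\emph{Switch rules.} For each $\tau$, take
\[
\on^\tau_p\leftarrow\naf U^\tau\quad(p\in F^\tau),\qquad
\off^\tau_p\leftarrow\naf\on^\tau_{c^\tau}\quad(p\in F^{-\tau}),
\]
where the subscript of an atom is its predicate.

\emph{Tree rules.} For each $\sigma$, take a $\sigma$-tree, and turn each node
into a ground rule as follows.
\begin{itemize}
\item Each inner occurrence becomes a new \emph{inner atom}.
\item Any other head occurrence, with predicate $h$, becomes $a_{h,\sigma}$ if
the node is covered, and $a_{h,-\sigma}$ otherwise. These atoms exist by the
definition of a $\sigma$-tree.
\item The entry becomes the corresponding inner atom of the parent.
\item In a guarded node, one $\sigma$-occurrence other than the entry becomes
the \emph{guard}. If its predicate is $p$, the guard is $\on^\sigma_p$ for a
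positive occurrence and $\naf\off^\sigma_p$ for a negative one.
\item The remaining positive occurrences become new atoms, which are added as
facts. The remaining negative occurrences are dropped.
\end{itemize}

\emph{Forcing rules.} Divide the inner atoms of the $\sigma$-tree into two
\emph{groups}. The group $Z^\sigma_1$ consists of one inner atom of the root
and all inner atoms in the subtree attached to it, if there is one. The group
$Z^\sigma_2$ consists of the others. Both groups contain an atom of the root.
Let $O^\sigma_i$ be the set of terminal atoms in $Z^\sigma_i$. For $i=1,2$, take
\[
\begin{array}{ll}
z\leftarrow\naf\on^{-\sigma}_{c^{-\sigma}}\qquad&(z\in Z^\sigma_i,\ \sigma\in\{+,-\}),\\[2pt]
z\leftarrow\naf O^+_i&(z\in Z^-_i),\\[2pt]
z\leftarrow\naf O^-_{3-i}&(z\in Z^+_i).
\end{array}
\]

The tree rules fit $\Sigma$, and all other rules fit $W$. Let $M$ be an answer
set as in the definition of a selector. The atoms $\on^\tau_p$, and the guards
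of the $\tau$-tree, are true exactly if $U^\tau\cap M=\emptyset$. Call a group
\emph{forced} if one of its forcing rules has a true body. All atoms of a
forced group are true.

A true atom of an unforced group must be supported by the rule of its node.
Unless that node is the root, its entry atom is then a true atom of the same
group. Climbing the tree gives the following.
\begin{description}
\item[$(*)$] If an atom of an unforced group is true, then the rules of its
node and of all ancestors of that node have true bodies, and the rule of the
root supports an atom of that group.
\end{description}

To prove (ii), let the rule of a node $\nu$ of the $\sigma$-tree support
$a_{h,\tau}$. The node $\nu$ has an inner atom. This atom is false, so its group
is unforced. If $\tau=-\sigma$, the first forcing rule shows that
$\on^\tau_{c^\tau}$ is true. If $\tau=\sigma$, then $\nu$ is covered, and its
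body is true. If $\nu$ is not the root, $(*)$ applies to its entry atom, so the
bodies of all its ancestors are true as well. Hence some guard of the
$\sigma$-tree is true. In both cases $U^\tau\cap M=\emptyset$, as required.

To prove (i), suppose that $M$ violates all the given rules. Then every
$a_{h,\tau}$ is false, and all atoms $\on^\tau_p$ and all guards are true. Call
a group \emph{active} if it has a true atom. The bodies of both roots are true,
so each tree has an active group. A true non-terminal inner atom makes the body
of its child true, and so makes an inner atom of the child true. Thus
$Z^\sigma_i$ is active exactly if $O^\sigma_i\cap M\ne\emptyset$. Consequently,
$Z^-_i$ is forced exactly if $Z^+_i$ is inactive, and $Z^+_i$ is forced exactly
if $Z^-_{3-i}$ is inactive. In particular, each tree has an unforced group.

Suppose that both groups of a tree are active. Each contains a true atom of the
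root, either because it is forced or by $(*)$. Then the rule of the root
supports no atom, contrary to $(*)$ for the unforced group. So each tree has
exactly one active group. Let $Z^+_i$ be inactive. Then $Z^-_i$ is forced and
hence active, so $Z^-_{3-i}$ is inactive. But then $Z^+_i$ is forced, a
contradiction. \hfill$\Box$
\end{proof}

By Lemmas~\ref{lem:select} and~\ref{lem:gadget}, $W$ contains a wire
$h\leftarrow\naf C^{-\tau}$ with $h\notin F^\tau$. This contradicts the
definition of $F^\tau$, so the Assumption is impossible. We can now prove the
main result.

\begin{theorem}\label{th:main}
Let $\Sigma$ be a finite set of shapes over a finite set $V$. Then
$\Sigma\cup\Phi_V$ is total if and only if $\Sigma$ has a signed
stratification. Hence a function-free disjunctive program without constraints
is structurally super-consistent if and only if its skeleton has a signed
stratification.
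\end{theorem}
\begin{proof}
Lemma~\ref{lem:sound} gives one direction. For the other we use induction on
$|V|$, the case $V=\emptyset$ being trivial. If $\Sigma\cup\Phi_V$ is total, we
have just shown that $\Sigma$ has a top $(T^+,T^-)$. Let
$V'=V\setminus(T^+\cup T^-)$, and let $\Sigma'$ consist of the shapes of
$\Sigma$ over $V'$. The set $\Sigma'\cup\Phi_{V'}$ is total, being a subset of
a total set. So $\Sigma'$ has a signed stratification. Adding the top as a new
highest level gives one for $\Sigma$. The statement about programs follows by
Lemma~\ref{lem:ground}. \hfill$\Box$
\end{proof}

\subsection{Extensional Inputs}

If only EDB facts may be added, some IDB predicates can be left empty, which
disables the rules that need them. Call $D\subseteq V$ \emph{admissible} if
every shape of $\Sigma$ whose positive body predicates all lie in $D$ has a
head predicate in $D$. Let $\Sigma_D$ consist of these shapes, with all
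occurrences of predicates outside $D$ erased.

\begin{theorem}\label{th:edb}
A function-free disjunctive program without constraints, with skeleton
$\Sigma$, is structurally EDB-consistent if and only if $\Sigma_D$ has a signed
stratification for some admissible set $D$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ground}, we have to characterize the totality of $\Sigma$.
Let $D$ be as stated, and let $G$ be a $\Sigma$-program. Keep the rules whose
positive body predicates lie in $D$, and erase from them the atoms with
predicates outside $D$. The resulting $\Sigma_D$-program $G_D$ has an answer
set $M$ by Lemma~\ref{lem:sound}. A subset of $M$ satisfies $G^M$ exactly if it
satisfies $G_D^M$, so $M$ is an answer set of $G$.

Conversely, let $\Sigma$ be total, and choose a maximal $D$ such that
$\Theta=\Sigma\cup\Phi_D$ is total. If $D=V$, apply Theorem~\ref{th:main}.
Otherwise, by Lemma~\ref{lem:select} and maximality, there are facts $a_h$, one
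with each predicate $h\notin D$, that have no $\Theta$-selector. Note that
condition (ii) is vacuous for facts.

Suppose that a shape has its positive body in $D$ and its head outside $D$.
Instantiate its head with the atoms $a_h$ and its positive body with private
facts, and drop its negative body. This is a selector. So $D$ is admissible.

Suppose next that $G$ is an inconsistent $(\Sigma_D\cup\Phi_D)$-program. Regard
its atoms as private, and restore each erased head occurrence of $h$ as $a_h$.
This gives a $\Theta$-program. If an answer set as in the definition of a
selector contained no $a_h$, its restriction to the private atoms would be an
answer set of $G$. So we again have a selector. Hence $\Sigma_D\cup\Phi_D$ is
total, and Theorem~\ref{th:main} applies. \hfill$\Box$
\end{proof}

\section{Application to Magic Sets}\label{sec:magic}

Theorem~2 of \cite{af} states that, for a super-consistent program $\p$ and an
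atomic query $\mathcal Q$, the rewritten program $\DMS(\mathcal Q,\p)$ has the
same brave and cautious answers to $\mathcal Q$ as $\p$.
Example~\ref{ex:counter} does not contradict this theorem, only the claim that
it covers all odd-cycle-free programs. We can now say which skeletons it covers.

\begin{corollary}\label{cor:dms}
A skeleton $\Sigma$ has a signed stratification if and only if \DMS{} preserves
the brave and cautious answers to every atomic query over $\p\cup\F$, for every
program $\p$ with skeleton $\Sigma$ and every finite set $\F$ of facts.
\end{corollary}
\begin{proof}
If $\Sigma$ has a signed stratification, every such $\p\cup\F$ is
super-consistent, and the cited theorem applies. Otherwise some $\p\cup\F$ is
inconsistent. Add a fact $g(c)$ with a new predicate, and take it as the query.
The rewritten program consists of facts and a magic version of $g(c)$. It has
$g(c)$ as a brave consequence, while the original program has none.
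\hfill$\Box$
\end{proof}

An optimizer may prefer a test on the dependency graph. In an odd-cycle-free
program, each strongly connected component has two \emph{sides}, one possibly
empty, such that a dependency inside the component is negative exactly if it
joins different sides. Call a side \emph{disjunctive} if some rule has two head
occurrences with predicates in it. The following condition can be tested in
linear time. It holds for stratified programs and for normal odd-cycle-free
programs.

\begin{corollary}\label{cor:graph}
If $\p$ is odd-cycle-free and no component has two disjunctive sides, then $\p$
is super-consistent. If this condition fails, then some program with the same
dependencies between IDB predicates, and the same pairs of predicates sharing a
head, is not super-consistent.
\end{corollary}
\begin{proof}
Give the components distinct levels, each above those on which it depends. In
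each component, give $-$ to a side that is not disjunctive and $+$ to the other
side. Every shape has a leading head occurrence. If it has a leading body
occurrence, then all head occurrences are leading and carry the sign of that
body occurrence. No head has two occurrences carrying $-$. So (S1)--(S4) hold.

For the second claim, form a skeleton from $\Phi_V$, a normal shape with one
body literal for each dependency, and a shape $p\vee q$ for each pair sharing a
head (possibly $p=q$). Suppose that it has a signed stratification. By (S4),
levels are constant on components. By (S2) and (S3), signs propagate inside a
component from bodies to heads, and are reversed by negation. By (S1), no
predicate then has both signs in a component that contains a negative
dependency. This excludes odd cycles. It also shows that, of two nonempty
sides, one has only the sign $-$, and by (S4) this side is not disjunctive. The
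claim follows from Theorem~\ref{th:main}. \hfill$\Box$
\end{proof}

\section{Complexity Results}\label{sec:complexity}

The test of Corollary~\ref{cor:graph} rejects some structurally
super-consistent programs, such as those of Example~\ref{ex:odd}. Unless
$\mathrm P=\mathrm{NP}$, every sound polynomial-time test must reject some.

\begin{theorem}\label{th:np}
Structural super-consistency and structural EDB-consistency are NP-complete.
Both remain NP-hard for odd-cycle-free programs.
\end{theorem}
\begin{proof}
For membership, guess the signs, levels bounded by $|V|$, and in the second
case the set $D$. Then apply Theorems~\ref{th:main} and~\ref{th:edb}.

For hardness, let $\varphi$ be a 3-CNF formula, and use its possible literals
as predicates. Let $\Sigma$ contain $v\leftarrow\naf\bar v$ and
$\bar v\leftarrow\naf v$ for each variable $v$, and
\[
l_1\vee l_1\vee l_2\vee l_2\vee l_3\vee l_3
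\]
for each clause $\{l_1,l_2,l_3\}$. The program $\p_\Sigma$ from
Lemma~\ref{lem:ground} is odd-cycle-free. Only $V$ is admissible, so the two
properties coincide for it.

A satisfying assignment gives a signed stratification with one level, in which
true literals have sign $+$ and false literals have sign $-$. Conversely, in
any signed stratification, $v$ and $\bar v$ have the same level by (S4), a
single sign each by (S1), and opposite signs by (S2) and (S3). In the shape of
a clause, an even number of occurrences carry $-$, so by (S4) one carries $+$.
The literals with sign $+$ therefore satisfy $\varphi$. \hfill$\Box$
\end{proof}

Our last result shows that consistency becomes intractable as soon as it is not
guaranteed. We use \emph{unfolding} \cite{bd}: the answer sets of a ground
program do not change if a rule $a\leftarrow t$ is replaced by the rules with
head $(H\setminus\{t\})\cup\{a\}$ and body $B$, for all rules $H\leftarrow B$
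with $t\in H$.

\begin{theorem}\label{th:dich}
Fix a skeleton $\Sigma$ over $V$. If $\Sigma$ has a signed stratification, then
every $(\Sigma\cup\Phi_V)$-program has an answer set, which can be computed in
polynomial time with an NP oracle. Otherwise, consistency of
$(\Sigma\cup\Phi_V)$-programs is NP-hard.
\end{theorem}
\begin{proof}
On a program with $n$ atoms, the procedure in Lemma~\ref{lem:sound} takes
$O(n^2)$ steps. Each step computes $\gamma$ and searches for a smaller model of
a reduct. This proves the first claim.

For the second, take an inconsistent $(\Sigma\cup\Phi_V)$-program $G$ and a
maximal set $\F$ of its atoms such that $G\cup\F$ is inconsistent. Call the
other atoms of $G$ \emph{free}. Adding any nonempty set of free atoms to
$G\cup\F$ makes it consistent. This remains true if we remove from $G$ the
rules with an atom of $\F$ in the head. So we assume that all head atoms of $G$
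are free.

We construct a $(\Sigma\cup\Phi_V)$-program $J$ with atoms $t$ and $f$, each in
some answer set but never in the same one. Their predicates will be those of
free atoms $a$ and $b$.
\begin{itemize}
\item If a rule of $G$ has distinct head atoms $a$ and $b$, instantiate its
shape with distinct new head atoms, among them $t$ for $a$ and $f$ for $b$. Use
new facts for the positive body, and drop the negative body.
\item Otherwise $G\cup\F$ is normal. By Corollary~\ref{cor:graph}, with atoms
read as predicates, it has an odd cycle of dependencies between atoms. These
atoms are free. Traverse the cycle twice, using new atoms, to get one cycle of
double length. In each rule, keep the literal on the cycle, use new facts for
the other positive occurrences, and drop the other negative literals. Choose
$t$ and $f$ so that $f$ depends negatively on $t$, and let $a$ and $b$ be their
originals. This program has two answer sets, one with $t$ but not $f$ and one
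with $f$ but not $t$.
\end{itemize}

Given a CNF formula $\varphi$, take a copy $J_v$ of $J$ for each variable $v$
and a copy of $G\cup\F$ for each clause $c$, all on disjoint atoms. Add the
links $a_c\leftarrow t_v$ for $v\in c$ and $b_c\leftarrow f_v$ for
$\neg v\in c$. By splitting, the result is consistent exactly if $\varphi$ is
satisfiable. Now unfold all links of the first kind, and then all links of the
second kind. This produces at most quadratically many rules. Each is a rule of
some $J_v$ in which head atoms are replaced by atoms with the same predicates.
So we obtain an equivalent $(\Sigma\cup\Phi_V)$-program in polynomial time.
\hfill$\Box$
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined which skeletons of function-free disjunctive programs
without constraints guarantee an answer set, both for arbitrary facts and for
extensional inputs. In the first case, signed stratification subsumes every
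sufficient condition for super-consistency that depends only on the skeleton.
Any further gain must come from information that the skeleton forgets, such as
arguments. Our completeness proof gives no useful bound on the size of an
inconsistent ground program, and it would be interesting to know how large the
smallest one can be.

We close by comparing our results with the nearest earlier work. The question,
in both of its variants, is due to Papadimitriou and Yannakakis \cite{py}, who
answered it for normal programs. Signings go back to Kunen \cite{kunen}. They
were applied to disjunctive programs by Turner \cite{turner} and by Khamsi and
Misane \cite{km}. The idea of confining disjunction to one sign comes from that
line of work, and Lemma~\ref{lem:sound} builds on it. Our treatment of head
atoms of lower level or opposite sign resembles shifting \cite{dgm}, and the
elimination of blocks in Lemma~\ref{lem:ground} is a form of unfolding
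\cite{bd}. The results on signed disjunctive programs give sufficient
conditions. What is added here is the combination with levels and with
predicates of both signs, and the proof, by means of selectors, that this
combination is necessary.

\begin{thebibliography}{99}

\bibitem{af} Alviano, M., Faber, W.: Dynamic magic sets for super-consistent
answer set programs. arXiv:1011.4377 (2010)

\bibitem{afw} Alviano, M., Faber, W., Woltran, S.: Complexity of
super-coherence problems in ASP. Theory and Practice of Logic Programming
\textbf{14}(3) (2014); arXiv:1212.5895

\bibitem{bd} Brass, S., Dix, J.: Characterizations of the disjunctive stable
semantics by partial evaluation. Journal of Logic Programming \textbf{32}(3)
(1997)

\bibitem{dgm} Dix, J., Gottlob, G., Marek, V.W.: Reducing disjunctive to
non-disjunctive semantics by shift-operations. Fundamenta Informaticae
\textbf{28} (1996)

\bibitem{dung} Dung, P.M.: On the relations between stable and well-founded
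semantics of logic programs. Theoretical Computer Science \textbf{105}(1) (1992)

\bibitem{fages} Fages, F.: Consistency of Clark's completion and existence of
stable models. Methods of Logic in Computer Science \textbf{1} (1994)

\bibitem{km} Khamsi, M.A., Misane, D.: Disjunctive signed logic programs.
Fundamenta Informaticae \textbf{32}(3--4) (1997) 349--357

\bibitem{kunen} Kunen, K.: Signed data dependencies in logic programs. Journal
of Logic Programming \textbf{7}(3) (1989)

\bibitem{lt} Lifschitz, V., Turner, H.: Splitting a logic program. In:
Proceedings of ICLP 1994, MIT Press (1994)

\bibitem{py} Papadimitriou, C.H., Yannakakis, M.: Tie-breaking semantics and
structural totality. Journal of Computer and System Sciences \textbf{54}(1)
(1997) 48--60

\bibitem{prz} Przymusinski, T.C.: Stable semantics for disjunctive programs.
New Generation Computing \textbf{9} (1991)

\bibitem{turner} Turner, H.: Signed logic programs. In: Proceedings of ILPS
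1994, MIT Press (1994)

\end{thebibliography}

\end{document}
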